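# On the Capacity of Series-Parallel Networks with Delay Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the largest rate at which a source can stream data to a destination within a delay bound $L$, when the nodes may code and the network is directed and two-terminal series-parallel, with $m$ error-free links of integer length. This rate is the optimum of an explicit linear program of size $O(mL^2)$. Binary convolutional codes attain it, and no causal code exceeds it. The proof shows that the entropies produced by any code form a hive, the object that describes the eigenvalues of a sum of Hermitian matrices. For a chain of stages of parallel links with integer capacities, an integer rate is feasible exactly when Hermitian matrices with the lengths of the links used as eigenvalues can sum to at most $LI$. With unit capacities this can be decided in polynomial time, although the corresponding routing problem is NP-hard.

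## 1 Introduction

In this paper, we ask how much traffic a network can carry from a source to a destination if every bit must arrive within $L$ time slots. Each link has a capacity and a length, which is its delay. Without the delay bound, the max-flow min-cut theorem gives the answer, whatever processing the nodes perform. With the bound, the answer depends on that processing. We first review what is known.

**Length Bounds with Routing**

If nodes only forward data, the answer is the largest flow on paths of length at most $L$. This is the Length Constrained Maximum Flow (LCMF) problem, for which Kodialam and Lakshman [16] gave a fully polynomial time approximation scheme (FPTAS). They identified three difficulties: there is no natural flow formulation, flows are hard to decompose into short paths, and optimal solutions can be fractional. The problem is NP-hard even in series-parallel networks [2].

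**Length Bounds with Coding**

Wang and Chen [18] discovered that LCMF is not the capacity of the network. In their examples, coding at intermediate nodes raises the rate by a factor approaching two. Chekuri, Kamath, Kannan and Viswanath [5] bounded the gain by $O(\log L)$. Chen, Tian and Wang [6] gave an algebraic description of what linear codes achieve. These results do not give a method for computing the capacity. To our knowledge, it has not been determined for any general class of networks in which coding helps.

**Results and Algorithmic Aspects**

Throughout, there is one source and one destination, links are error-free, and lengths are integers.

1. For every directed two-terminal series-parallel network, we give a linear program of size $O(mL^2)$ for the exact capacity (Theorem 6). The same program gives the capacity region for traffic classes with different delay bounds. It has polynomial size when lengths are hop counts. For lengths written in binary, it yields an FPTAS for the smallest bound that supports a given rate (Corollary 7).
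2. For tandem networks, which are chains of stages of parallel links, with integer capacities and an integer rate, feasibility is an eigenvalue problem (Theorem 8). No splitting of capacity units is needed. With unit capacities, the linear program has polynomial size however large the lengths are. In this setting, coding removes all three difficulties raised in [16].
3. At a fixed integer rate in such a tandem network, coding reduces the delay by at most a factor of two, and this factor is tight (Theorem 9). In general networks, the factor can be linear in the number of nodes (Proposition 10).

We use the solution of Horn's eigenvalue problem [13, 14] and its counterpart for modules [12] as known results. Transfer matrices for networks with delay are standard [17], and delay profiles have been used for streaming over erasure relays [8]. Hives have been related to discrete convexity [7] and to lattices over power series rings [11]. The main new step is Lemma 3, which obtains a hive from an arbitrary code with no algebraic structure.

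## 2 Problem Definition

The network $G$ is directed and acyclic, with $n$ nodes and $m$ links. Link $e$ has a rational capacity $u(e)\ge0$ and an integer length $l(e)\ge 0$. Time is divided into slots $p=1,2,\ldots$.

A *code* has a positive integer block size $b$. In each slot $p$, the tail of $e$ sends a symbol from an alphabet of size at most $2^{bu(e)}$. The head can use this symbol from slot $p+l(e)$ onwards. The symbol may be any function of what the tail has received up to and including slot $p$.

There is one traffic class for each delay bound $d=0,\ldots,L$. In slot $p$, the source $s$ receives a message of $\lceil bR_d\rceil$ bits in class $d$. The destination $t$ must decode it by slot $p+d$. All message bits are independent and uniform.

The vector $(R_0,\ldots,R_L)$ is *achievable* if, for every $\eta>0$, some code decodes each message with error probability at most $\eta$. The *capacity region* is the closure of the set of achievable vectors.

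**Length Constrained Capacity (LCC)**

**Input**
A network $G$ with capacities and lengths, nodes $s,t$, and an integer $L\geq 0$.

**Output**
The largest $R$ such that $(0,\ldots,0,R)$ is in the capacity region. We denote it by $C(L)$.

### 2.1 Series-Parallel and Tandem Networks

A single link is a *series-parallel* network from its tail to its head. Two such networks can be joined in parallel, by identifying their sources and identifying their destinations. They can be joined in series, by identifying the destination of the first with the source of the second. We fix such a construction of $G$, with terminals $s$ and $t$. The $2m-1$ networks that occur in it are the *parts* of $G$.

A *tandem* network is a series of stages, each consisting of parallel links.

### 2.2 Paths Do Not Determine the Capacity

Consider three stages, each with a fast link of length 0 and a slow link of length 2. All capacities are one and $L=3$. Every admissible path uses at least two of the three fast links, so LCMF is at most $3/2$.

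Table 1 carries two bit streams $x,y$, with addition modulo 2.

| Stage | Sent on the fast link in slot $p$ | Sent on the slow link in slot $p$ |
|---|---|---|
| 1 | $x_p$ | $y_p$ |
| 2 | $x_{p-1}+y_{p-2}$ | $x_p$ |
| 3 | $y_{p-3}$ | $x_{p-1}+y_{p-2}$ |

*Table 1: A code of rate 2 and delay 3.*

The sender of stage 3 obtains $y_{p-3}$ from $x_{p-2}+y_{p-3}$ and $x_{p-2}$. In slot $p$, the destination receives $y_{p-3}$ and $x_{p-3}+y_{p-4}$, and it already knows $y_{p-4}$. Thus coding helps even in a tandem network with four nodes.

## 3 Some Related Problems

We need two problems from algebra. Both are surveyed in [9].

A *partition* is a non-increasing finite sequence of non-negative integers, with trailing zeros ignored. Its *conjugate* $\lambda'$ is given by $\lambda'_j=|\{i:\lambda_i\ge j\}|$. The Littlewood–Richardson coefficients are the non-negative integers in the product of Schur functions
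$$s_\lambda s_\mu=\sum_\nu c^\nu_{\lambda\mu}s_\nu .$$
They satisfy $c^\nu_{\lambda\mu}=c^\nu_{\mu\lambda}=c^{\nu'}_{\lambda'\mu'}$. If $c^\nu_{\lambda\mu}>0$, then $\lambda_i,\mu_i\le\nu_i$ for all $i$.

### 3.1 Eigenvalues of a Sum

**Input**
Non-increasing vectors $\lambda,\mu,\nu\in\mathbb R^K$.

**Question**
Are there Hermitian matrices $A,B$ such that $A$, $B$ and $A+B$ have eigenvalues $\lambda$, $\mu$ and $\nu$?

A *hive* of side $K$ is a real array $f(i,j)$, $0\le i\le j\le K$, with $f(0,0)=0$. It satisfies the following inequalities whenever all four entries are defined:
$$
\begin{aligned}
f(i,j)+f(i+1,j+1)&\ge f(i+1,j)+f(i,j+1),\\
f(i,j)+f(i,j-1)&\ge f(i-1,j-1)+f(i+1,j),\\
f(i,j)+f(i-1,j)&\ge f(i-1,j-1)+f(i,j+1).
\end{aligned}\tag{1}
$$
Its *boundary* $(\lambda,\mu,\nu)$ is defined for $0\le d<K$ by
$$
\begin{aligned}
\lambda_{d+1}&=f(d+1,d+1)-f(d,d),\\
\mu_{d+1}&=f(K-d-1,K)-f(K-d,K),\\
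\nu_{d+1}&=f(0,d+1)-f(0,d).
\end{aligned}
$$
The inequalities (1) make these three vectors non-increasing.

**Fact A** (Klyachko; Knutson and Tao [13, 14, 15]; see also [4]). *The Hermitian matrices exist if and only if some hive has boundary $(\lambda,\mu,\nu)$. For partitions with at most $K$ entries, $c^\nu_{\lambda\mu}$ is the number of integer hives with this boundary.*

In particular, if a hive has $\lambda,\mu\ge0$, then $\nu\ge0$.

We say that partitions $\lambda^1,\ldots,\lambda^k$ *fit an $R\times L$ box* if $s_{\lambda^1}\cdots s_{\lambda^k}$ contains some $s_\nu$ where $\nu$ has at most $R$ entries, each at most $L$. Equivalently, the product of their Schubert classes is non-zero in the Grassmannian of $R$-planes in $\mathbb C^{R+L}$. We use the following form of the saturation theorem.

**Fact B** (Belkale [3]; see also Fulton [10]). *If $b$ is a positive integer and $b\lambda^1,\ldots,b\lambda^k$ fit an $R\times bL$ box, then $\lambda^1,\ldots,\lambda^k$ fit an $R\times L$ box.*

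### 3.2 Invariant Factors of a Product

Let $\mathcal O=\mathbb F_2[[z]]$. Invertible row and column operations bring any matrix $T$ over $\mathcal O$ to its Smith form. This form is diagonal, and its non-zero entries are powers of $z$. We call their degrees the *exponents* of $T$. The *profile* $\pi_T(d)$ is the number of exponents that are at most $d$.

**Input**
Partitions $\lambda,\mu,\nu$, padded with zeros to $r$ entries.

**Question**
Are there $r\times r$ matrices $A,B$ over $\mathcal O$ such that $A$, $B$ and $BA$ have exponents $\lambda$, $\mu$ and $\nu$?

**Fact C** (Green and Klein; see [12, 9]). *Such matrices exist if and only if $c^\nu_{\lambda\mu}>0$.*

**Lemma 1**

*(i) $\pi_{BA}\le\min(\pi_A,\pi_B)$, and $\pi_A(d)$ depends only on $A$ modulo $z^{d+1}$.*

*(ii) If $\pi_A(d)\le\pi_T(d)$ for all $d\le L$, then $A\equiv UTV \pmod{z^{L+1}}$ for some matrices $U,V$ over $\mathcal O$.*

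**Proof:**
By the Smith form, $\pi_A(d)$ is the least number of generators of the column module of $A$ modulo $z^{d+1}$. The column module of $BA$ is a submodule of that of $B$ and a homomorphic image of that of $A$. Over a principal ideal domain, neither operation increases the number of generators. This proves (i).

For (ii), we may assume that $A$ and $T$ are in Smith form with non-decreasing exponents. Whenever the $j$th exponent of $A$ is at most $L$, the $j$th exponent of $T$ exists and is no larger. Select these entries of $T$ and multiply them by suitable powers of $z$. The other entries of $A$ vanish modulo $z^{L+1}$. □

## 4 A Linear Program for the LCC Problem

Let $G$ be series-parallel. For each part $N$ and each $d=0,\ldots,L$, there is a variable $a_N(d)\ge0$. It represents the rate of information that crosses $N$ with delay at most $d$. All constraints below are imposed for $d=0,\ldots,L$.

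For a link $e$,
$$
a_e(d)=0\ \text{ if } d<l(e),\qquad a_e(d)\le u(e)\ \text{ if } d\ge l(e). \tag{2}
$$
If $N$ consists of $N_1$ and $N_2$ in parallel,
$$
a_N(d)\le a_{N_1}(d)+a_{N_2}(d). \tag{3}
$$
If $N$ consists of $N_1$ followed by $N_2$, it has its own variable $r$ and its own hive of side $K=2L+2$. The boundary $(\lambda,\mu,\nu)$ of this hive satisfies $\lambda,\mu\ge0$ and
$$
r-\lambda_{d+1}\le a_{N_1}(d),\qquad r-\mu_{d+1}\le a_{N_2}(d),\qquad a_N(d)\le r-\nu_{d+1}. \tag{4}
$$
Finally,
$$
R_0+\cdots+R_d\le a_G(d). \tag{5}
$$

We call this system, including the hive inequalities, $\mathcal Q$. It has $O(m(L+1)^2)$ variables and linear constraints. We show that every code gives a solution of $\mathcal Q$, and then that every rational solution gives a code.

### 4.1 From Codes to Hives

Fix a code, and measure entropy in units of $b$ bits. The code may vary with time, so we average over time with a Banach limit $\langle\cdot\rangle$. This is a linear functional on bounded sequences indexed by $p$ that preserves order and constants and is invariant under shifts of $p$.

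A *history* is a sequence $X=(X_p)$ of finite-valued random variables such that $X_p$ is constant for $p\le0$, $X_{p+1}$ determines $X_p$, and $H(X_{p+1}\mid X_p)$ is bounded. Write $X\to Z$ if $X_p$ determines $Z_p$ for every $p$. For such a pair of histories and $d\geq 0$, define
$$
\pi[X,Z](d)=\big\langle H(Z_{p+d+1}\mid Z_{p+d},X_p)\big\rangle .
$$

**Lemma 2** $\ \pi[X,Z](d)=\big\langle I(X_{p+1};Z_{p+d+1}\mid X_p)\big\rangle$.

**Proof:**
The sequence $H(Z_{p+j}\mid X_p)\le H(Z_{p+j}\mid Z_p)$ is bounded for each $j\ge0$. The left side equals
$$\langle H(Z_{p+d+1}\mid X_p)\rangle-\langle H(Z_{p+d}\mid X_p)\rangle.$$
Replacing $p$ by $p+1$ in the second term gives the right side. □

**Lemma 3** *Let $X\to Y\to Z$ be histories. There are a number $r$ and a hive of side $K=2L+2$, with boundary $(\lambda,\mu,\nu)$ and $\lambda,\mu\ge0$, such that for $0\le d\le L$,*
$$
r-\lambda_{d+1}=\pi[X,Y](d),\qquad r-\mu_{d+1}\le\pi[Y,Z](d),\qquad r-\nu_{d+1}=\pi[X,Z](d).
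$$

**Proof:**
Information may be lost between $X$ and $Z$. We first restore it with a delay too large to matter. Put $q=L+1$ and
$$
\bar Y_p=(Y_p,X_{p-q}),\qquad \bar Z_p=(Z_p,\bar Y_{p-q}).
$$
These are histories, $X\to\bar Y\to\bar Z$, and $\bar Z_{p+K}$ determines $X_p$. Define
$$
r=\langle H(\bar Y_{p+1}\mid\bar Y_p)\rangle,\qquad
h(i,j)=\langle H(\bar Y_{p+i},\bar Z_{p+j}\mid X_p)\rangle,\qquad
f(i,j)=rj-h(i,j).
$$
Clearly $f(0,0)=0$.

*The hive inequalities.* Let $\Phi(w)=H(X_{w_1},\bar Y_{w_2},\bar Z_{w_3})$. For distinct unit vectors $e,e'$ of $\mathbb Z^3$,
$$
\Phi(w+e)+\Phi(w+e')\ge\Phi(w)+\Phi(w+e+e'),
$$
because the difference is a conditional mutual information. Take $w=(p,p+i,p+j)$, and subtract from each term the entropy of its $X$ component. This subtracts the same amount from both sides. Now average over $p$. The pairs of coordinates $\{2,3\}$, $\{1,2\}$ and $\{1,3\}$ give, respectively,
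$$
\begin{aligned}
h(i+1,j)+h(i,j+1)&\ge h(i,j)+h(i+1,j+1),\\
h(i-1,j-1)+h(i+1,j)&\ge h(i,j)+h(i,j-1),\\
h(i-1,j-1)+h(i,j+1)&\ge h(i,j)+h(i-1,j).
\end{aligned}
$$
The linear term $rj$ cancels in (1), so $f$ is a hive.

*The side $i=j$.* Since $\bar Y\to\bar Z$, we have $h(d,d)=\langle H(\bar Y_{p+d}\mid X_p)\rangle$. Hence
$$r-\lambda_{d+1}=\pi[X,\bar Y](d).$$
This is at most $r$, because conditioning reduces entropy. Thus $\lambda\ge0$. For $d\le L$, the added component $X_{p+d+1-q}$ is determined by $X_p$, so $\pi[X,\bar Y](d)=\pi[X,Y](d)$.

*The side $i=0$.* Here $h(0,d)=\langle H(\bar Z_{p+d}\mid X_p)\rangle$, so $r-\nu_{d+1}=\pi[X,\bar Z](d)$. For $d\le L$, the added component $\bar Y_{p+d+1-q}$ is determined by $X_p$. The value is therefore $\pi[X,Z](d)$.

*The side $j=K$.* By the chain rule,
$$
\mu_{d+1}=\big\langle H(\bar Y_{p+K-d}\mid \bar Y_{p+K-d-1},\bar Z_{p+K},X_p)\big\rangle\ge0 .
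$$
We can drop $X_p$, since $\bar Z_{p+K}$ determines it. Shifting $p$ and applying Lemma 2 gives
$$
r-\mu_{d+1}=\big\langle I(\bar Y_{p+1};\bar Z_{p+d+1}\mid\bar Y_p)\big\rangle=\pi[\bar Y,\bar Z](d).
$$
For $d\le L$, the added component of $\bar Z_{p+d+1}$ is determined by $\bar Y_p$. The last expression then equals $\langle H(Z_{p+d+1}\mid Z_{p+d},\bar Y_p)\rangle$. It is at most $\pi[Y,Z](d)$, because $\bar Y_p$ determines $Y_p$. □

**Lemma 4** *The system $\mathcal Q$ is feasible for every vector in the capacity region.*

**Proof:**
Take an achievable vector and a code with error probability at most $\eta\le1/2$. Let $X^v_p$ be everything that node $v$ has received by slot $p$. For $v=s$, this consists of the messages of the first $p$ slots.

For a part $N$ with source $v$, let $Z^N_p$ be everything that the destination of $N$ has received by slot $p$ on links of $N$. Every link entering an internal node of $N$ belongs to $N$. Hence $X^v\to Z^N$, and we set
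$$a_N=\pi[X^v,Z^N].$$

If $N$ is a link $e$ and $d<l(e)$, then $X^v_p$ determines $Z^e_{p+d+1}$. For any $d$, one new symbol has entropy at most $u(e)$. This gives (2).

In a parallel composition, $Z^N=(Z^{N_1},Z^{N_2})$. Subadditivity of entropy, followed by removal of conditioning, gives (3).

In a series composition with middle node $w$, we have $X^w=Z^{N_1}$ and $Z^N=Z^{N_2}$. Lemma 3 gives (4).

Finally, $Z^G_{p+1+d}$ allows the messages of slot $p+1$ in classes $0,\ldots,d$ to be decoded. These messages are independent of $X^s_p$. By Fano's inequality, a message of $k\ge1$ bits has at most $h_2(\eta)+\eta k\le(h_2(\eta)+\eta)k$ bits of uncertainty left, where $h_2$ is the binary entropy function. Lemma 2 now gives
$$
a_G(d)\ge\big(1-\eta-h_2(\eta)\big)(R_0+\cdots+R_d).
$$
The rate vectors for which $\mathcal Q$ is feasible form a polyhedron, which is closed. Letting $\eta\to0$ and then taking the closure of the achievable vectors completes the proof. □

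The argument also covers randomized codes: condition every entropy on the random choices of the nodes.

### 4.2 From Hives to Codes

Identify a bit stream with a power series, so that multiplication by $z$ is a delay of one slot. Suppose that each $bu(e)$ is an integer. In a *linear code*, link $e$ carries $bu(e)$ streams, and each node forms $\mathcal O$-linear combinations of the streams it receives. These operations are causal.

A part *realizes* a matrix $T$ if some linear code on that part maps input streams $x$ at its source to output streams $Tx$ at its destination. A part that realizes $T$ also realizes any product $UTV$ over $\mathcal O$, by processing at its terminals.

**Lemma 5** *Suppose that the numbers $bR_d$ are integers and that $G$ realizes a matrix $T$ with $\pi_T(d)\ge b(R_0+\cdots+R_d)$ for all $d\le L$. Then a binary convolutional code of block size $b$ achieves $(R_0,\ldots,R_L)$ with zero error.*

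**Proof:**
Let $\Delta$ be diagonal, with $bR_d$ entries equal to $z^d$ for each $d$. By Lemma 1(ii), $G$ realizes a matrix congruent to $\Delta$ modulo $z^{L+1}$. Truncating every coding coefficient to a polynomial of degree at most $L$ preserves this congruence.

Consider a stream of class $d$. Its output in slot $p+d$ is its input in slot $p$, plus a combination of input bits from slots up to $p+d-L-1$. The deadlines of those bits fall before slot $p+d$. By induction on time, the destination has decoded them and can subtract them. □

**Theorem 6** *For a directed two-terminal series-parallel network, the capacity region is the set of non-negative vectors $(R_0,\ldots,R_L)$ for which $\mathcal Q$ is feasible. Every rational vector in the region is achieved with zero error by a binary convolutional code.*

**Proof:**
Lemma 4 gives one inclusion. The vectors for which $\mathcal Q$ is feasible form a rational polyhedron, so it remains to achieve its rational points.

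Take a rational solution of $\mathcal Q$. Choose $b$ so that all variables, rates and capacities become integers when multiplied by $b$. We show by induction that each part $N$ realizes a matrix $T_N$ with
$$
\pi_{T_N}(d)\ge b\,a_N(d)\qquad(0\le d\le L).
$$

A link $e$ realizes $z^{l(e)}I$ of order $bu(e)$, which suffices by (2). A parallel composition realizes the direct sum of $T_{N_1}$ and $T_{N_2}$. Profiles add under direct sums, so this suffices by (3).

For a series composition, multiply its hive and its variable $r$ by $b$, keeping the same names. The hive is now integral, and $\lambda,\mu,\nu$ are partitions. By Fact A, $c^\nu_{\lambda\mu}>0$, and hence $c^{\nu'}_{\lambda'\mu'}>0$.

Since $a_N(0)\ge0$, constraint (4) gives $\nu_1\le r$, and so $\lambda_1,\mu_1\le r$ as well. The three conjugate partitions therefore have at most $r$ entries. By Fact C, there are $r\times r$ matrices $A,B$ such that $A$, $B$ and $BA$ have exponents $\lambda'$, $\mu'$ and $\nu'$. Exactly $\lambda_{d+1}$ entries of $\lambda'$ exceed $d$, and similarly for $\mu$ and $\nu$. Thus
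$$
\pi_A(d)=r-\lambda_{d+1},\qquad \pi_B(d)=r-\mu_{d+1},\qquad \pi_{BA}(d)=r-\nu_{d+1}.
$$

By (4), the induction hypothesis and Lemma 1(ii), the parts $N_1$ and $N_2$ realize matrices congruent to $A$ and $B$ modulo $z^{L+1}$. Therefore $N$ realizes a matrix congruent to $BA$. By Lemma 1(i) and (4), its profile at each $d\le L$ is $r-\nu_{d+1}\ge b\,a_N(d)$.

This completes the induction. Constraint (5) and Lemma 5 give the code. □

Thus $C(L)$ is computable in time polynomial in $L$ and the input size. The capacities enter $\mathcal Q$ linearly, so allocating capacity at minimum linear cost for given traffic classes is also a linear program. We do not claim a polynomial bound on the block size $b$.

**Corollary 7** *Given a series-parallel network with lengths written in binary and a rational rate $R$ at most its maximum flow, there is an FPTAS for the least $L$ with $C(L)\ge R$.*

**Proof:**
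Multiplying all lengths and the bound by a positive integer $\delta$ leaves the capacity unchanged. In one direction, interleave $\delta$ copies of a code. In the other, merge each $\delta$ consecutive slots into one.

Let $0<\epsilon\le1$. Test a trial bound $L<2n/\epsilon$ exactly by Theorem 6. For a larger $L$, put $\delta=\lfloor\epsilon L/n\rfloor$, round the lengths up to multiples of $\delta$, and test the bound
$$L'=\delta(\lceil L/\delta\rceil+n)\le(1+2\epsilon)L.$$
After division by $\delta$, this bound is $O(n/\epsilon)$, so the test takes polynomial time.

If the test accepts, $L'$ is feasible with the original lengths, since nodes can wait. If $L$ is feasible, the test accepts: number the nodes $0,\ldots,n-1$ in topological order and run node $j$ with a lag of $j\delta$ slots.

The bound $\sum_e l(e)$ is feasible by routing. Binary search therefore finds an accepted $L$ such that $L=0$ or $L-1$ is rejected. The optimum lies between this $L$ and $(1+2\epsilon)L$. □

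## 5 Tandem Networks

### 5.1 An Eigenvalue Formula

Consider a tandem network with $k$ stages and integer capacities. Let $R$ be a positive integer that is at most the total capacity of every stage. In stage $i$, list each length $l(e)$ a total of $u(e)$ times. Let $\lambda^i$ consist of the $R$ smallest entries of this list, in non-increasing order.

**Theorem 8** *For such a network and rate, the following are equivalent.*

*(a) $C(L)\ge R$.*

*(b) The partitions $\lambda^1,\ldots,\lambda^k$ fit an $R\times L$ box.*

*(c) A binary convolutional code of block size one achieves rate $R$ within delay $L$, with zero error.*

*(d) There are $R\times R$ Hermitian matrices $A_i$ with eigenvalues $\lambda^i$ such that $A_1+\cdots+A_k\preceq LI$.*

*The least such $L$ is the optimum, rounded up, of a linear program with $O(kR^2)$ variables and constraints. For unit capacities it is computable in polynomial time, even with lengths written in binary.*

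**Proof:**
*(a) implies (b).* By the proofs of Theorem 6 and Lemma 5, for some block size $b$ the network realizes a square matrix $T$ of order $bR$ with $\pi_T(L)=bR$. It has the form
$$T=U_kD_kU_{k-1}\cdots U_1D_1U_0,$$
where $D_i$ is the diagonal delay matrix of stage $i$. Let $\Lambda_i$ be the diagonal matrix of order $bR$ with the $bR$ smallest exponents of $D_i$. These are the entries of $\lambda^i$, each repeated $b$ times.

Any product $D_iP$ with $bR$ columns can be written as $W\Lambda_iV$, with $V$ invertible over $\mathcal O$. Indeed, by Lemma 1(i), its $j$th smallest exponent is at least that of $D_i$. Its Smith form is therefore a left multiple of $\Lambda_i$.

Apply this to write $D_1U_0=W_1\Lambda_1V_1$, then $D_2U_1W_1=W_2\Lambda_2V_2$, and so on. We obtain
$$
T=U_kW_kS,\qquad S=\Lambda_kV_k\cdots\Lambda_1V_1 .
$$
By Lemma 1(i), $\pi_S(L)=bR$, so all exponents of $S$ are at most $L$. Repeated use of Fact C shows that the exponent partitions of the $\Lambda_i$ fit a $bR\times L$ box. Their conjugates are $b(\lambda^i)'$, which therefore fit an $L\times bR$ box. By Fact B, the $(\lambda^i)'$ fit an $L\times R$ box. Conjugating again gives (b).

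*(b) implies (c).* There are partitions $\nu^1=\lambda^1,\nu^2,\ldots,\nu^k$, each with at most $R$ entries, such that $c^{\nu^i}_{\nu^{i-1}\lambda^i}>0$ for $i\geq2$ and $\nu^k_1\le L$. With block size one, stage $i$ realizes every $R\times R$ matrix with exponents $\lambda^i$. By Fact C and induction, the first $i$ stages realize every $R\times R$ matrix with exponents $\nu^i$. Lemma 5 gives the code.

*(c) implies (a)* by definition.

*(b) and (d) are equivalent.* Consider the following linear system in real vectors $\nu^i$ and hives of side $R$:
$$
\nu^1=\lambda^1,\qquad
(\nu^{i-1},\lambda^i,\nu^i)\text{ is the boundary of a hive for }2\le i\le k,\qquad
\nu^k_1\le L. \tag{6}
$$
By Fact A, (d) implies that (6) is feasible, with $\nu^i$ the eigenvalues of $A_1+\cdots+A_i$. Conversely, each hive in (6) gives a pair of Hermitian matrices. Conjugating the pair by a unitary matrix aligns its first member with the sum already constructed. This gives (d).

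By Fact A, (b) gives an integer solution of (6). If (6) is feasible, it has a rational solution, and all the $\nu^i$ are non-negative. Multiplying by a common denominator $b$ shows that $b\lambda^1,\ldots,b\lambda^k$ fit an $R\times bL$ box. Fact B gives (b).

The required linear program minimizes $L$ subject to (6). With unit capacities, $kR\le m$. □

Routing on $R$ unsplit paths is condition (d) with all the $A_i$ diagonal. Coding removes exactly the requirement that the matrices commute.

For example, let $R=2$, and let stage $i$ have two unit links of lengths $0$ and $\ell_i$. Suppose that $\sigma=\sum_i\ell_i$ is even. A flow of value two fills every link and has mean path length $\sigma/2$. So LCMF equals two at $L=\sigma/2$ exactly when the $\ell_i$ can be partitioned into two sets of equal sum. This is NP-hard to decide.

With coding, write $A_i=(\ell_i/2)I+B_i$, where $B_i$ has trace zero and norm $\ell_i/2$. Traceless $2\times2$ Hermitian matrices with the operator norm form Euclidean three-space. By the polygon inequalities, the least norm of $\sum_i B_i$ is $\max(0,\max_i\ell_i-\sigma/2)$. The least delay is therefore simply
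$$
\max\big(\sigma/2,\ \max_i\ell_i\big).
$$

### 5.2 The Delay Saved by Coding

**Theorem 9** *In a tandem network with integer capacities, let $R\le C(L)$ be a positive integer. Then $R$ unit paths of length at most $2L$ can be routed within the capacities. The factor two cannot be lowered, even for fractional routing.*

**Proof:**
By the cut-set bound, every stage has capacity at least $R$, so Theorem 8 applies. Condition (d) shows that every entry of every $\lambda^i$ is at most $L$. Taking traces shows that all the entries sum to at most $RL$.

Build $R$ paths one stage at a time, giving the $j$th largest entry of $\lambda^i$ to the $j$th shortest path so far. Any two path lengths always differ by at most $L$. This is because the old difference and the added difference have opposite signs, and each has size at most $L$. At the end, the shortest path has length at most $L$, so the longest has length at most $2L$.

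For tightness, take $R+1$ stages. Each has $R-1$ unit links of length zero and one unit link of length $R$. Let $v_1,\ldots,v_{R+1}\in\mathbb R^R$ be the unit vectors of a regular simplex centered at the origin. The matrices $A_i=Rv_iv_i^{\mathsf T}$ sum to $(R+1)I$, so coding achieves rate $R$ with delay $R+1$.

A flow of value $R$ fills every link and has mean path length $R+1$. Path lengths are multiples of $R$, so some path has length at least $2R$. The ratio $2R/(R+1)$ tends to two. □

No constant factor holds for general networks. A chain of butterflies [1] shows this.

**Proposition 10** *For every $k\geq1$, there is an acyclic network with $4k+2$ nodes, unit capacities and unit lengths, in which $C(7)\ge k+1$ but every flow of value $k+1$ uses a path of length $2k+1$.*

**Proof:**
Start with the main path $s,v_1,w_1,\ldots,v_k,w_k,t$. For each $i$, add a path $s,c_i,g_i,t$ and the links $(c_i,v_i)$ and $(w_i,g_i)$.

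A flow of value $k+1$ fills all links leaving $s$. If one unit enters $v_i$ along the main path, then $(c_i,v_i)$ is unused. The unit at $c_i$ then fills $(g_i,t)$, so $(w_i,g_i)$ is unused too. By induction, one unit follows the entire main path.

For the code, send a stream $y_0=x_0$ to $v_1$ and a stream $x_i$ to each $c_i$. The nodes $c_i$ and $w_i$ copy their input to both outputs. Node $v_i$ sends $y_i=z^2(x_i+y_{i-1})$. Node $g_i$ receives $z^2x_i$ and $z^2y_i$, and sends $z^2y_i+z^4x_i=z^4y_{i-1}$. The destination can therefore form $z^5y_i$ for all $0\le i\le k$. It recovers $z^5x_0$, and for $i\geq1$ it recovers $z^7x_i=z^5y_i+z^2(z^5y_{i-1})$. □

## 6 Conclusions

In a directed series-parallel network of error-free links, the traffic that can be delivered within given delay bounds is determined by two composition rules. Delay profiles add in parallel, and they combine through a hive in series. Shannon's inequalities show that every code obeys these rules, and binary linear codes attain them. In tandem networks with integer capacities and rates, the rules reduce to an eigenvalue problem that has an unsplit solution whenever it has any solution.

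We have not determined whether $C(L)$ can be computed exactly in polynomial time for all series-parallel networks with lengths written in binary. The proof also does not extend directly beyond this class, because it relates only three histories at a time.
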